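\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\setlist[enumerate,1]{label=\textup{(\roman*)}}
\setlist[enumerate,2]{label=\textup{(\alph*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname*{argmin}}

\begin{document}

\title{\bfseries A short convergence proof for the proximal subgradient algorithm with extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a lower semicontinuous function plus a smooth function minus a weakly convex function over a closed set. Pham, Dao, Shah, Sultanova, Li, and Islam introduced an extrapolated proximal subgradient algorithm for this problem and proved that, under the Kurdyka--{\L}ojasiewicz property, its iterates converge, at a rate determined by the exponent. We give a short, self-contained proof of their theorem under the same hypotheses. One comparison between the objective gap and a Lyapunov sequence produces a scalar inequality. Integrating this inequality bounds the length of the trajectory, and integrating its square gives the linear and sublinear rates. The proof needs no uniformized Kurdyka--{\L}ojasiewicz property, no recursion between step lengths, and no lemma on nonlinear recurrences. It also improves the stated sublinear rate for the objective values.
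\end{abstract}

\noindent{\bf Keywords:} convergence rate, extrapolation, Kurdyka--{\L}ojasiewicz property, proximal subgradient algorithm.

\smallskip
\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{x\in C} F(x) :=f(x)+h(Ax)-g(x). \tag{P}
\end{equation}
Here $A\colon\mathcal H\to\mathcal K$ is a linear mapping between finite-dimensional real Hilbert spaces, $f\colon\mathcal H\to(-\infty,+\infty]$ is lower semicontinuous, and $C\subseteq\mathcal H$ is a closed set on which $f$ is not identically $+\infty$. The function $h\colon\mathcal K\to\mathbb R$ has an $\ell$-Lipschitz gradient. The function $g$ is finite on an open convex set $O\supseteq C$ and weakly convex there with modulus $\beta\geq0$, so that $g+\frac{\beta}{2}\|\cdot\|^2$ is convex on $O$. The model includes the difference-of-convex programs of \cite{AN17,WCP18}, and it is applied in \cite{PDSSLI} to compressed sensing and optimal power flow.

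Pham, Dao, Shah, Sultanova, Li, and Islam \cite{PDSSLI} solve \eqref{eq:P} by a proximal subgradient algorithm with two extrapolation terms. Their main result \cite[Theorem~3.4]{PDSSLI} assumes that $g$ is smooth and that a merit function on $\mathcal H\times\mathcal H$ has the Kurdyka--{\L}ojasiewicz (KL) property. It asserts that the trajectory has finite length and converges to a stationary point, and that the convergence is finite, linear, or sublinear according to the KL exponent. Finite length is deduced there from the abstract theorem \cite[Theorem~5.1]{BDL22}, and for the rates the reader is referred to earlier arguments such as that of \cite{AB09}.

Written out in full, this is the usual KL analysis \cite{AB09,ABS13,BST14,BDL22,OCBP14}. One makes the KL inequality uniform over the cluster set, or localizes it by induction. One then derives and sums a recursion that bounds each step length by earlier ones. Finally, one solves a second, nonlinear recursion to obtain the rates. More recent frameworks work with the KL property of the objective itself, which is smooth in \cite{QMLM24} and weakly convex in \cite{XLP26}. The objective of \eqref{eq:P} need not be either.

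A much shorter analysis is known for explicit gradient methods, where the gradient at the \emph{current} point is controlled by the \emph{next} step. There one can imitate {\L}ojasiewicz's argument for gradient flows, as Absil, Mahony, and Andrews \cite{AMA05} do for convergence and Frankel, Garrigos, and Peypouquet \cite[Theorem~5]{FGP15} do for rates. Proximal and extrapolated steps do not provide this control.

We show that the short analysis applies nevertheless. For a suitable Lyapunov sequence $r_n\downarrow0$, we ask whether the objective gap at $x_{n+1}$ is at least $r_n$. If it is, the KL inequality can be used at the level $r_n$. If it is not, $r_n$ drops by a fixed fraction. In both cases,
\begin{equation*}
\psi'(r_n)\sqrt{r_n-r_{n+1}}\geq1,
\end{equation*}
where $\psi(t)$ is a multiple of $\phi(t)+2\sqrt t$ and $\phi$ is the desingularizing function. The length of the trajectory is then bounded by an integral of $\psi'$, and the number of iterations by an integral of $(\psi')^2$. The case distinction is adapted from Merlet and Pierre \cite{MP10}, who analyze the backward Euler scheme according to whether a step halves the energy gap. Our contribution is to arrange it so that this one distinction deals with the implicit step, the momentum, and the rates together. Further sources are given in Remark~\ref{r:compare}.

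Section~\ref{sec:prelim} fixes notation and collects the textbook facts that we use. Section~\ref{sec:algorithm} recalls the algorithm and proves first subsequential and then full sequential convergence. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\mathbb N=\{0,1,2,\dots\}$. Let $\varphi\colon\mathcal H\to(-\infty,+\infty]$ and $x\in\dom\varphi:=\{y:\varphi(y)<+\infty\}$. The \emph{Fr\'echet subdifferential} $\widehat\partial\varphi(x)$ consists of all $\xi$ such that
\begin{equation*}
\varphi(y)\geq\varphi(x)+\langle\xi,y-x\rangle+o(\|y-x\|)\quad\text{as }y\to x.
\end{equation*}
The \emph{limiting subdifferential} $\partial_L\varphi(x)$ consists of all limits of vectors $\xi_n\in\widehat\partial\varphi(y_n)$ with $y_n\to x$ and $\varphi(y_n)\to\varphi(x)$. Both sets are empty outside $\dom\varphi$. For a convex function, both equal the subdifferential of convex analysis \cite[Proposition~8.12]{RW98}.

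For problem \eqref{eq:P}, let $f_C$ and $F_C$ be equal to $f$ and $F$ on $C$ and to $+\infty$ elsewhere. We put $H:=h\circ A$ and $L:=\ell\|A\|^2$, so that $\nabla H=A^*\nabla h(A\,\cdot)$ is $L$-Lipschitz.

\begin{lemma}[Sum rule {\cite[Proposition~1.107(ii)]{Mor06}}]\label{l:sum}
If $\varphi_1$ is finite at $x$ and $\varphi_2$ is strictly differentiable at $x$ (for instance, $C^1$ near $x$), then $\partial_L(\varphi_1+\varphi_2)(x)=\partial_L\varphi_1(x)+\nabla\varphi_2(x)$.
\end{lemma}

\begin{lemma}[Consequences of weak convexity]\label{l:weak}
The function $g$ is continuous on $O$ and has the following properties.
\begin{enumerate}
\item\label{l:weak1} For $x,y\in O$ and $\xi\in\partial_Lg(x)$,
\begin{equation*}
(H-g)(y)\leq(H-g)(x)+\langle\nabla H(x)-\xi,y-x\rangle+\tfrac{L+\beta}{2}\|y-x\|^2.
\end{equation*}
\item\label{l:weak2} If $y_n\to y\in O$ and $\xi_n\in\partial_Lg(y_n)$, then a subsequence of $(\xi_n)$ converges to a point of $\partial_Lg(y)$.
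\item\label{l:weak3} If $g$ is differentiable on an open subset of $O$, then $\partial_Lg=\{\nabla g\}$ and $g$ is $C^1$ on that subset.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\widetilde g:=g+\frac\beta2\|\cdot\|^2$ is finite and convex on $O$, hence continuous, and its subdifferential at $x\in O$ is $\partial_Lg(x)+\beta x$. Its subgradient inequality, combined with the descent lemma $H(y)\leq H(x)+\langle\nabla H(x),y-x\rangle+\frac L2\|y-x\|^2$ \cite[Lemma~1.2.3]{Nes18}, gives \ref{l:weak1}. For \ref{l:weak2}, test the subgradient inequality at $y_n$ on a ball around $y$ where $\widetilde g$ is bounded. This shows that $(\xi_n)$ is bounded, and the inequality passes to the limit along a convergent subsequence. For \ref{l:weak3}, the only subgradient of a differentiable convex function is its gradient, and $\nabla g$ is then continuous by \ref{l:weak2}.
\end{proof}

As in \cite{PDSSLI}, we call $\overline x\in C$ a \emph{stationary point} of \eqref{eq:P} when $0\in\partial_LF_C(\overline x)$, and a \emph{lifted stationary point} when $0\in\partial_Lf_C(\overline x)+\nabla H(\overline x)-\partial_Lg(\overline x)$.

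\section{Proximal subgradient algorithm with extrapolation}\label{sec:algorithm}

The method of \cite{PDSSLI} reads as follows.

\begin{algorithm}[Proximal subgradient algorithm with extrapolation]\label{algo}\leavevmode
\begin{description}
\item[$\triangleright$ Step 1.] Fix $\overline\lambda,\overline\mu\geq0$, $\delta>0$, and $x_{-1}=x_0\in C$.
\item[$\triangleright$ Step 2.] For $n=0,1,2,\dots$, pick $g_n\in\partial_Lg(x_n)$ and parameters
\begin{equation*}
0<\tau_n\leq\frac{1}{\beta+2\delta+L(2\overline\lambda+1)+2\overline\mu},\qquad
0\leq\lambda_n\leq\overline\lambda,\qquad 0\leq\mu_n\leq\overline\mu\tau_n.
\end{equation*}
With $u_n=x_n+\lambda_n(x_n-x_{n-1})$ and $v_n=x_n+\mu_n(x_n-x_{n-1})$, take
\begin{equation*}
x_{n+1}\in\argmin_{x\in C}\Big(f(x)+\tfrac1{2\tau_n}\|x-v_n+\tau_n\nabla H(u_n)-\tau_ng_n\|^2\Big).
\end{equation*}
\end{description}
\end{algorithm}

Throughout this section, $(x_n)_{n\in\mathbb N}$ is an infinite sequence produced in this way, and
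\begin{equation*}
c:=\tfrac12(L\overline\lambda+\overline\mu),\qquad d_n:=\|x_n-x_{n-1}\|.
\end{equation*}

\begin{remark}[Extrapolation as a gradient error]\label{r:error}
Both extrapolation terms can be absorbed into the vector $q_n:=g_n-\nabla H(u_n)+(v_n-x_n)/\tau_n$, which satisfies
\begin{equation}\label{eq:error}
\|q_n+\nabla H(x_n)-g_n\|\leq(L\lambda_n+\mu_n/\tau_n)d_n\leq2cd_n.
\end{equation}
The squared norm in Step~2 is $\|x-x_n-\tau_nq_n\|^2$, so $x_{n+1}$ minimizes
\begin{equation*}
m_n(x):=f_C(x)-\langle q_n,x-x_n\rangle+\tfrac1{2\tau_n}\|x-x_n\|^2.
\end{equation*}
In particular, $x_{n+1}\in C\cap\dom f$ and
\begin{equation}\label{eq:fermat}
p_n:=q_n-(x_{n+1}-x_n)/\tau_n\in\widehat\partial f_C(x_{n+1}).
\end{equation}
\end{remark}

The main theorem builds on \cite[Theorem~3.3]{PDSSLI}, so we prove that result first. The argument is the usual one, shortened by Remark~\ref{r:error}.

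\begin{theorem}[Subsequential convergence]\label{t:sub}
Assume that $\inf_CF>-\infty$ and that $C_0:=\{x\in C:F(x)\leq F(x_0)\}$ is bounded.
\begin{enumerate}
\item\label{t:sub1} The values $F(x_n)$ converge to a real number and, for every $n\in\mathbb N$,
\begin{equation}\label{eq:decrease}
F(x_{n+1})+(c+\delta)d_{n+1}^2\leq F(x_n)+cd_n^2.
\end{equation}
\item\label{t:sub2} The iterates are bounded and $d_n\to0$.
\item\label{t:sub3} If $\liminf_{n\to+\infty}\tau_n>0$, then each cluster point $\overline x$ of $(x_n)_{n\in\mathbb N}$ lies in $C\cap\dom f$, satisfies $F(x_n)\to F(\overline x)$, and is a lifted stationary point of \eqref{eq:P}. It is a stationary point if, in addition, $g$ is strictly differentiable on an open set containing $C\cap\dom f$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:sub1} \& \ref{t:sub2}: Add $m_n(x_{n+1})\leq m_n(x_n)=f(x_n)$ to Lemma~\ref{l:weak}\ref{l:weak1} with $(x,y,\xi)=(x_n,x_{n+1},g_n)$. By \eqref{eq:error},
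\begin{equation*}
F(x_{n+1})+\tfrac12\big(\tfrac1{\tau_n}-L-\beta\big)d_{n+1}^2\leq F(x_n)+2cd_nd_{n+1}\leq F(x_n)+cd_n^2+cd_{n+1}^2.
\end{equation*}
The step size rule says that $\frac12(\frac1{\tau_n}-L-\beta)\geq2c+\delta$, and \eqref{eq:decrease} follows. Thus $F(x_n)+cd_n^2$ is nonincreasing, bounded below, and finite for $n\geq1$, so it converges. Then \eqref{eq:decrease} forces $d_n\to0$, and $F(x_n)$ converges as well. Since $d_0=0$, all iterates lie in $C_0$.

\ref{t:sub3}: The sequence $(1/\tau_n)$ is bounded, and $\overline x\in C$. By Lemma~\ref{l:weak}\ref{l:weak2}, there is a subsequence of indices $n$ along which $x_n\to\overline x$ and $g_n\to\overline g\in\partial_Lg(\overline x)$. Along these indices, $x_{n+1}\to\overline x$, and $q_n$ and $p_n$ both tend to $\overline g-\nabla H(\overline x)$ by \eqref{eq:error} and \eqref{eq:fermat}. The inequality $m_n(x_{n+1})\leq m_n(\overline x)$ therefore gives $\limsup f(x_{n+1})\leq f(\overline x)$, and lower semicontinuity yields $f(x_{n+1})\to f(\overline x)$ along the subsequence. Hence $F(\overline x)$ is the finite limit in \ref{t:sub1}. Passing to the limit in \eqref{eq:fermat} gives $\overline g-\nabla H(\overline x)\in\partial_Lf_C(\overline x)$, which is lifted stationarity. The last assertion follows from Lemmas~\ref{l:sum} and~\ref{l:weak}\ref{l:weak3}.
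\end{proof}

We turn to the whole sequence. A proper lower semicontinuous function $G$ has the \emph{KL property} \cite{Kur98,Loj63} at $\overline z\in\dom\partial_LG$ if
\begin{equation*}
\phi'\big(G(z)-G(\overline z)\big)\dist\big(0,\partial_LG(z)\big)\geq1
\quad\text{for all $z$ near $\overline z$ with }0<G(z)-G(\overline z)<\eta,
\end{equation*}
for some $\eta\in(0,+\infty]$ and some continuous concave $\phi\colon[0,\eta)\to[0,+\infty)$ that vanishes at $0$ and is $C^1$ with $\phi'>0$ on $(0,\eta)$. The property holds \emph{with exponent} $\theta\in[0,1)$ if $\phi(t)$ can be taken to be a positive multiple of $t^{1-\theta}$.

The next result is \cite[Theorem~3.4]{PDSSLI}, except that in (ii)(c) the exponent $\frac{2-2\theta}{2\theta-1}$ for the objective values is replaced by the larger exponent $\frac1{2\theta-1}$.

\begin{theorem}[Full sequential convergence]\label{t:full}
Assume that $\inf_CF>-\infty$, that $C_0$ is bounded, and that $\liminf_{n\to+\infty}\tau_n>0$. Let $g$ be differentiable on an open set containing $C\cap\dom f$, with $\nabla g$ being $\ell_g$-Lipschitz on $C\cap\dom f$. Assume also that
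\begin{equation*}
G(x,y):=F_C(x)+c\|x-y\|^2
\end{equation*}
has the KL property at all points $(\overline x,\overline x)$ with $\overline x\in C\cap\dom f$.
\begin{enumerate}
\item We have $\sum_{n=0}^{+\infty}\|x_{n+1}-x_n\|<+\infty$, and $x_n$ tends to a stationary point $x^*$ of \eqref{eq:P}.
\item If the KL property holds at these points with exponent $\theta\in[0,1)$, then the following rates hold.
\begin{enumerate}
\item For $\theta=0$, we have $x_n=x^*$ for all large $n$.
\item For $\theta\in(0,\frac12]$, there are $\gamma>0$ and $\rho\in(0,1)$ with
\begin{equation*}
\|x_n-x^*\|\leq\gamma\rho^{n/2}\quad\text{and}\quad|F(x_n)-F(x^*)|\leq\gamma\rho^n\qquad(n\geq0).
\end{equation*}
\item For $\theta\in(\frac12,1)$, there is $\gamma>0$ with
\begin{equation*}
\|x_n-x^*\|\leq\gamma n^{-\frac{1-\theta}{2\theta-1}}\quad\text{and}\quad|F(x_n)-F(x^*)|\leq\gamma n^{-\frac1{2\theta-1}}\qquad(n\geq1).
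\end{equation*}
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{t:sub} and Lemma~\ref{l:weak}\ref{l:weak3}, the iterates have a stationary cluster point $x^*\in C\cap\dom f$, and $a_n:=F(x_n)-F(x^*)\to0$. From now on $n\geq1$, so that $x_n\in C\cap\dom f$ and $g_n=\nabla g(x_n)$. By \eqref{eq:fermat} and the sum rule, $p_n+\nabla(H-g)(x_{n+1})\in\partial_LF_C(x_{n+1})$. Since $\nabla(H-g)$ is $(L+\ell_g)$-Lipschitz on $C\cap\dom f$, it follows from \eqref{eq:error} that
\begin{equation}\label{eq:slope}
\dist(0,\partial_LF_C(x_{n+1}))\leq2cd_n+(1/\tau_n+L+\ell_g)d_{n+1}.
\end{equation}
The sum rule also gives
\begin{equation}\label{eq:dG}
\partial_LG(x,y)=\big(\partial_LF_C(x)+2c(x-y)\big)\times\{2c(y-x)\}.
\end{equation}
Take $\eta$ and $\phi$ from the KL property of $G$ at $(x^*,x^*)$, with $\phi$ a multiple of $t^{1-\theta}$ in part (ii). Restricting the KL inequality to the diagonal $y=x$, we find $\varepsilon>0$ such that
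\begin{equation}\label{eq:KL}
\phi'(a_n)\dist(0,\partial_LF_C(x_n))\geq1\quad\text{whenever }\|x_n-x^*\|<2\varepsilon\text{ and }0<a_n<\eta.
\end{equation}

Define $r_n$ by $2r_n:=a_n+(c+\frac\delta2)d_n^2$. Then $r_n\to0$, and \eqref{eq:decrease} reads
\begin{equation}\label{eq:r}
r_n-r_{n+1}\geq\tfrac\delta4(d_n^2+d_{n+1}^2).
\end{equation}
In particular, $r_n\geq0$. If some $r_n$ vanishes, the iterates are eventually equal to $x^*$ and all assertions hold. So let $r_n>0$ for all $n$, and put $s_n:=\sqrt{r_n-r_{n+1}}$. By \eqref{eq:slope}, \eqref{eq:r}, and the identity $2r_n-a_{n+1}=2s_n^2+(c+\frac\delta2)d_{n+1}^2$, there is a constant $K\geq1$ such that, for all $n$,
\begin{equation}\label{eq:K}
d_{n+1}\leq Ks_n,\qquad\dist(0,\partial_LF_C(x_{n+1}))\leq Ks_n,\qquad2r_n-a_{n+1}\leq K^2s_n^2.
\end{equation}

Consider the concave function $\psi(t):=K^2(\phi(t)+2\sqrt t)$, and choose $n_0$ such that $d_n<\varepsilon$ and $a_n,r_n<\eta$ for $n\geq n_0$. We claim that
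\begin{equation}\label{eq:key}
\psi'(r_n)s_n\geq K\quad\text{whenever }n\geq n_0\text{ and }\|x_n-x^*\|<\varepsilon.
\end{equation}
If $a_{n+1}\geq r_n$, then \eqref{eq:KL} applies at $x_{n+1}$, and \eqref{eq:K} gives $1\leq\phi'(a_{n+1})Ks_n\leq\phi'(r_n)Ks_n$. If $a_{n+1}<r_n$, then the last inequality in \eqref{eq:K} gives $r_n\leq K^2s_n^2$, that is, $1\leq r_n^{-1/2}Ks_n$. Since $\psi'(t)=K^2(\phi'(t)+t^{-1/2})$, the claim holds in both cases.

\smallskip
(i): For $n$ as in \eqref{eq:key}, the concavity of $\psi$ yields
\begin{equation}\label{eq:length}
\|x_{n+1}-x_n\|\leq Ks_n\leq\psi'(r_n)(r_n-r_{n+1})\leq\psi(r_n)-\psi(r_{n+1}).
\end{equation}
Since $x^*$ is a cluster point and $\psi(r_n)\to0$, the inequality $\|x_n-x^*\|+\psi(r_n)<\varepsilon$ holds at some index $N\geq n_0$. By \eqref{eq:length}, it passes from $n$ to $n+1$. Hence \eqref{eq:key} and \eqref{eq:length} apply to every $n\geq N$. Summing \eqref{eq:length} shows that the trajectory has finite length. It therefore converges to its cluster point $x^*$, and
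\begin{equation}\label{eq:dist}
\|x_n-x^*\|\leq\sum_{k=n}^{+\infty}\|x_{k+1}-x_k\|\leq\psi(r_n)\qquad(n\geq N).
\end{equation}

(ii)(a): The points $z_n:=(x_n,x_{n-1})$ tend to $(x^*,x^*)$, and $G(z_n)\downarrow G(x^*,x^*)$ by \eqref{eq:decrease}. Moreover, $\dist(0,\partial_LG(z_n))\to0$ by \eqref{eq:slope} and \eqref{eq:dG}. As $\phi'$ is constant, the KL property forces $G(z_n)=G(x^*,x^*)$ for all large $n$, and then $d_{n+1}=0$ by \eqref{eq:decrease}.

\smallskip
(ii)(b) \& (ii)(c): Let $\sigma:=\max\{\theta,\frac12\}$ and choose $M>0$ with $\psi'(t)\leq Mt^{-\sigma}$ on $(0,r_N]$. By \eqref{eq:dist}, and because $\frac\delta4d_n^2\leq r_n$ by \eqref{eq:r},
\begin{equation}\label{eq:transfer}
\|x_n-x^*\|=\mathcal O(r_n^{1-\sigma})\quad\text{and}\quad|a_n|\leq2r_n+(c+\tfrac\delta2)d_n^2=\mathcal O(r_n).
\end{equation}
Squaring \eqref{eq:key} and summing, we obtain, for $n>N$,
\begin{equation*}
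n-N\leq\sum_{k=N}^{n-1}\psi'(r_k)^2(r_k-r_{k+1})\leq\int_{r_n}^{r_N}\psi'(t)^2\,dt\leq M^2\int_{r_n}^{r_N}t^{-2\sigma}\,dt.
\end{equation*}
If $\theta\leq\frac12$, the last integral is $\log(r_N/r_n)$, so $r_n=\mathcal O(\rho^n)$ with $\rho:=e^{-1/M^2}$. If $\theta>\frac12$, it is at most $r_n^{1-2\theta}/(2\theta-1)$, so $r_n=\mathcal O(n^{-1/(2\theta-1)})$. Inserting these bounds into \eqref{eq:transfer} and taking $\gamma$ large enough to cover the finitely many initial indices completes the proof.
\end{proof}

\begin{remark}[The KL hypothesis]
Apart from (ii)(a), the proof uses the KL property only through \eqref{eq:KL}. For (i), (ii)(b), and (ii)(c), it is therefore enough that $F_C$ itself has the KL property, with the relevant exponent, at one cluster point of the iterates. This kind of conclusion is often reached by a separate result that transfers the KL property from the objective to a merit function, such as \cite[Theorem~3.6]{LP18}, \cite[Proposition~3.7]{JLL23}, or \cite[Proposition~2.1]{XLP26}. No transfer is needed here.
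\end{remark}

\begin{remark}[Comparison with earlier proofs]\label{r:compare}\leavevmode
\begin{enumerate}
\item The usual argument applies the KL inequality to $G$ at $(x_n,x_{n-1})$, where the subgradient is bounded in terms of the \emph{past} steps. With $e_n:=G(x_n,x_{n-1})-F(x^*)$, it arrives at a recursion of the form
\begin{equation*}
d_{n+1}\leq\tfrac14(d_n+d_{n-1})+\mathrm{const}\cdot\big(\phi(e_n)-\phi(e_{n+1})\big).
\end{equation*}
The delayed terms must then be carried through the rest of the proof. Even without momentum, the delay makes the sublinear rate a separate argument with its own case analysis; see \cite{AB09} and \cite[Theorem~4]{FGP15}. Inequality \eqref{eq:key} has no delay, which is why both of our sums can be evaluated at once.

\item The individual devices have precedents. The halving alternative comes from \cite{MP10}; see \cite{AMPV16} for related work on a two-step scheme. Objective values are compared with merit values in the analysis of nonmonotone methods, as in \cite[Appendix~A]{KL26}, where the outcome is a recursion over blocks of iterations. A weight for which the Lyapunov decrease controls two consecutive steps, as in \eqref{eq:r}, is used in \cite{JLL23}. The function $\max\{\phi(t),\sqrt t\}$ bounds the distance to the limit in \cite[Theorem~3]{FGP15}, and the exponent $\frac1{2\theta-1}$ is the one known for descent methods \cite[Theorem~4]{FGP15}. Once \eqref{eq:key} is available, the induction in (i) follows \cite{AMA05}, and the integration of $(\psi')^2$ follows \cite{CF06} and \cite[Theorem~5]{FGP15}.
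\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the convergence theorems of \cite{PDSSLI} for the full range of parameters, using only elementary convexity, the descent lemma, and the smooth sum rule. The two extrapolation terms enter as a single gradient error. Finite length and the linear and sublinear rates all follow from the one inequality \eqref{eq:key}, in the same way as for an explicit gradient method.

\end{document}
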